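\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\st{\leq_{\rm st}}
\def\lmax{\lambda_{\max}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{The Dyson index of a decoupled spectral edge -- square and non-square scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

Stojnic's asymmetric Lehner formulas \cite{Sto} rest on a decoupling step that replaces a rectangular Gaussian matrix by two independent symmetric ones. With a single scalar coefficient, the step says that a largest singular value stochastically dominates the average of two independent largest eigenvalues. The two sides agree to first order. We ask what the step does to the Dyson index $\beta$, which governs the fluctuations.

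(i) For square $\beta$-ensembles of any fixed size $n$, the inequality holds if and only if $\beta\geq1$. (ii) For $\beta\geq1$, it remains true when the singular value comes from a square ensemble of any index $\gamma\leq2\beta-1$ and any size $N\geq\beta n/\gamma$. (iii) Consequently, for $\beta\geq1$, the normalized sum of two independent Tracy--Widom variables of index $\beta$ lies stochastically between the rescaled Tracy--Widom laws of indices $2\beta$ and $2\beta-1$. Neither index can be improved. (iv) For non-square ensembles, we prove the inequality at all sizes for $\beta\geq4$, and with at most half a row added for $2\leq\beta<4$.

\vspace{.15in}\noindent{\bf Index Terms: Interlaced decoupling; $\beta$-ensembles; Tracy--Widom laws; stochastic domination}.

\section{Introduction}

Lehner's formula \cite{Leh} locates the spectral edges of Kronecker--Gaussian matrices. It has recently been approached through Gaussian comparison inequalities \cite{CY,Sto0,Sto}. In the asymmetric scenario, \cite{Sto} bounds a bilinear \emph{random primal} from below by a \emph{random dual} made of two independent quadratic problems. The resulting structure is called interlaced decoupling there.

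Already for one scalar coefficient, this step leaves something to explain. It preserves the location of the edge, but it replaces one Tracy--Widom fluctuation by a sum of two. It is natural to ask which Tracy--Widom laws this sum can be compared with, and whether the inequality needs a Gaussian process at all. Both questions are best posed for general $\beta$-ensembles, where Slepian's lemma is unavailable.

We answer both in the square scenario. The inequality holds exactly when $\beta\geq1$. In that range the decoupled edge lies between the indices $2\beta-1$ and $2\beta$. The real case treated in \cite{Sto} is thus the critical one, being the fixed point of $\beta\mapsto2\beta-1$.

\section{Preliminaries and contextualization}

\subsection{Mathematical setup}

We write $V\st W$ if $\mP(V>z)\leq\mP(W>z)$ for all $z$. For $\beta>0$, $n\in\mathbb N$ and real $m>n-1$, the Hermite and Laguerre ensembles are the laws on $x_1>\dots>x_n$ with densities proportional to
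\begin{equation}\label{eq:ens}
\prod_{i<j}(x_i-x_j)^\beta\prod_je^{-x_j^2/2}
\qquad\mbox{and}\qquad
\prod_{i<j}(x_i-x_j)^\beta\prod_jx_j^{\frac\beta2(m-n+1)-1}e^{-x_j}{\bf 1}_{x_j>0}.
\end{equation}
Let $\lambda_n^\beta$ be $x_1$ in the first ensemble, and let $s_{m,n}^\beta$ be $\sqrt{x_1}$ in the second. For integers $m\geq n$, set
\[
L_{m,n}^\beta=\tfrac12\big(\lambda_m^\beta+\tilde\lambda_n^\beta\big),
\]
where the two summands are independent.

Take $k_1=k_2=l=1$, $A_0=0$ and $A_1=1$ in \cite[Theorem 4]{Sto}. Its random primal is then $\sqrt2s^1_{m,n}$ and its random dual is $\sqrt2L^1_{m,n}$. The covariance computation given there, combined with Slepian's lemma \cite{Sle}, yields the case $\beta=1$ of
\begin{equation}\label{eq:dec}
L_{m,n}^\beta\st s_{m,n}^\beta .
\end{equation}

Let $TW_\beta$ be the Tracy--Widom variable as normalized in \cite{RRV}, and put $X_\beta=\beta^{2/3}TW_\beta$. In our notation, \cite[Theorems 1.1 and 1.4]{RRV} give
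\begin{equation}\label{eq:edge}
(\beta n)^{1/6}\big(\sqrt2\lambda_n^\beta-2\sqrt{\beta n}\big)\Rightarrow X_\beta,
\qquad
(\beta n)^{1/6}\big(\sqrt2s_{n,n}^\beta-2\sqrt{\beta n}\big)\Rightarrow2^{-2/3}X_\beta .
\end{equation}
By \cite[Theorem 1]{DV} and \cite[Theorem 1.3]{RRV}, as $x\to\infty$,
\begin{equation}\label{eq:tails}
\mP(X_\beta>x)=x^{-\frac{3\beta}4+o(1)}e^{-\frac23x^{3/2}},
\qquad
\mP(X_\beta<-x)=e^{-(1+o(1))\frac{x^3}{24\beta}} .
\end{equation}

\subsection{Relevant prior work}

\noindent\underline{\emph{Classical indices:}} The comparison in \cite{Sto} is the closest earlier result. The same computation over the complex numbers and the quaternions gives \eqref{eq:dec} for $\beta=2,4$. For the classical indices, sums of independent edges can also be controlled through the superadditivity of last passage percolation (see \cite{BBBK} for its use in tail estimates). Both arguments have the same index on the two sides.

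\vspace{.1in}\noindent\underline{\emph{Changing the index:}} Pedreira \cite{Ped} determined all stochastic comparisons between multiples of two single Tracy--Widom variables. In particular,
\begin{equation}\label{eq:ped}
X_\gamma\st X_\beta\qquad\mbox{for }\gamma\geq\beta>0 .
\end{equation}
Baslingker \cite{Bas1,Bas2} obtained finite-size comparisons of single ensembles by coupling tridiagonal matrices entry by entry. Our lower bound in Theorem \ref{thm:main} is a simple argument of this type. The main work here is the upper bound.

\vspace{.1in}\noindent\underline{\emph{Tools:}} We use the matrix models of Dumitriu and Edelman \cite{DE}. Describing an edge law by a parabolic equation in a spike parameter is due to Bloemendal and Vir\'ag \cite{BV}. Lemma \ref{lem:pde} is a finite-size form of their equation, and we claim no novelty for it (see also \cite{For,Rum}). Pr\'ekopa's theorem \cite{Pre}, that marginals of log-concave functions are log-concave, was applied to $\beta$-ensembles in \cite{BKM}.

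\subsection{Our contributions}

\begin{itemize}
\item Index gain at finite size: For $\beta\geq1$, $\gamma\leq2\beta-1$ and $\gamma N\geq\beta n$, we prove $L_{n,n}^\beta\st s_{N,N}^\gamma$ (Theorem \ref{thm:main}). To our knowledge, the range $\gamma>\beta$ is new even for $\beta=2,4$.
\item Exact threshold: For every fixed $m=n$, inequality \eqref{eq:dec} holds if and only if $\beta\geq1$ (Corollary \ref{cor:thr}).
\item Optimal indices at the edge: For $\beta\geq1$, we find all $\gamma$ for which $X_\gamma$ is stochastically comparable with $2^{-1/3}(X_\beta+X_\beta')$ (Theorem \ref{thm:edge}).
\item Non-square scenario: We prove \eqref{eq:dec} for all $m\geq n$ when $\beta\geq4$, and a slightly weaker inequality when $2\leq\beta<4$ (Theorem \ref{thm:rect}).
\end{itemize}

\section{Square scenario}

\begin{theorem}\label{thm:main}
Let $\beta\geq1$ and $0<\gamma\leq2\beta-1$. Let $n,N\in\mathbb N$ satisfy $\gamma N\geq\beta n$. Then
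\begin{equation}\label{eq:up}
L_{n,n}^\beta\st s_{N,N}^\gamma .
\end{equation}
If $n\geq2$, then also
\begin{equation}\label{eq:low}
2^{-1/2}\lambda_{n-1}^{2\beta}\st L_{n,n}^\beta .
\end{equation}
\end{theorem}

To prove \eqref{eq:up}, we add a spike to both sides. The distribution function of the spiked primal solves a parabolic equation. On the dual side, we split the spike between the two matrices so as to minimize the sum of their edges. We show that this produces a supersolution.

\subsection{Finding the underlying tridiagonal representation}

Throughout, $\theta=\beta/2$, $E=e_1e_1^T$, and $\Gamma_a$ is a gamma variable of shape $a$ and scale $1$. A Jacobi matrix is a symmetric tridiagonal matrix with positive off-diagonal entries. Jacobi matrices are in bijection with their spectral data: the eigenvalues $x_1>\dots>x_n$, and the squares $D_j>0$ of the first coordinates of the unit eigenvectors. The corner entry equals $\sum_jD_jx_j$.

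We use two models with independent entries.
\begin{itemize}
\item $T$ is the Jacobi matrix with standard normal diagonal and off-diagonal $\sqrt{\Gamma_{\theta(n-1)}},\dots,\sqrt{\Gamma_\theta}$. We call it the Hermite model.
\item $B$ is lower bidiagonal, with diagonal $\sqrt{\Gamma_{\theta m}},\dots,\sqrt{\Gamma_{\theta(m-n+1)}}$ and subdiagonal $\sqrt{\Gamma_{\theta(n-1)}},\dots,\sqrt{\Gamma_\theta}$.
\end{itemize}
By \cite{DE}, the eigenvalues of $T$ and of $BB^T$ follow the two laws in \eqref{eq:ens}. In both cases $D$ is Dirichlet$(\theta,\dots,\theta)$ and independent of the eigenvalues.

For either model, let $p_0$ be the density of $x_1$ and $c_0$ the Dirichlet normalizing constant. For $w>0$ and $\nu>-1$, define
\begin{equation}\label{eq:J}
J_\nu(x,w)=c_0\,p_0(x)\,\mE\Bigg[\int_{y_j>0,\ \sum y_j<w}\Big(w-\sum_{j=2}^ny_j\Big)^\nu\prod_{j=2}^ny_j^{\theta-1}e^{-y_j(x-x_j)}\,dy\ \Bigg|\ x_1=x\Bigg].
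\end{equation}
For $n=1$ the integral is read as $w^\nu$. The substitution $y_j=wD_j$ and Fubini's theorem give, for $k=0,1$,
\begin{equation}\label{eq:J2}
p_0(x)\,\mE\big[(wD_1)^ke^{w\sum_jD_jx_j}\,\big|\,x_1=x\big]=w^{1-\theta n}e^{wx}J_{\theta-1+k},
\qquad
\partial_wJ_\theta=\theta J_{\theta-1}.
\end{equation}

We also use the following rule. Suppose $\Lambda(w)$ is a random $C^1$ function whose derivative is locally bounded by an integrable variable. Then
\begin{equation}\label{eq:flux}
-\partial_w\mP(\Lambda(w)\leq x)=\mE[\Lambda'(w);\,\Lambda(w)\in dx]/dx,
\end{equation}
provided that the right side and the density of $\Lambda(w)$ are continuous in $(x,w)$. This follows by differentiating $\mE\phi(\Lambda(w))$ for test functions $\phi$.

\subsection{A comparison principle for the random primal}

In this subsection $B$ has index $\gamma>0$ and size parameters $m,n$. Put $a=\gamma m/2$ and $b=\gamma n/2$. For $0\leq w<1$, let $B_w$ be $B$ with its first row divided by $\sqrt{1-w}$. For $z>0$, set
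\[
U(z,w)=\mP\big(\lmax(B_wB_w^T)\leq z^2\big).
\]
For a function $V(z,w)$, write $\Phi_V=-w(1-w)V_w$ and define
\begin{align}
\cA V&=w(1-w)V_{ww}+\big[(a-1)w+b(1-w)-z^2w(1-w)\big]V_w+\frac{\gamma z}4V_z\label{eq:A1}\\
&=-\partial_w\Phi_V-\Big[\frac a{1-w}+\frac{b-1}w-z^2\Big]\Phi_V+\frac{\gamma z}4V_z .\label{eq:A2}
\end{align}
We call $V$ \emph{regular} on a set if $V,V_z,V_w,V_{ww}$ are continuous there.

\begin{lemma}\label{lem:pde}
The function $U$ is regular on $(0,\infty)\times[0,1)$, and $\cA U=0$.
\end{lemma}

\begin{proof}
Only $B_{11}$ is rescaled, and $B_{11}^2=\sum_jD_jx_j$ has the law of $\Gamma_a$. Hence
\[
U=(1-w)^a\,\mE\big[e^{w\sum_jD_jx_j};\,x_1\leq z^2\big],
\]
which is regular. In terms of the spectral data of $B_wB_w^T$, first-order perturbation gives $\partial_wx_1=x_1D_1/(1-w)$. Put $h=(1-w)^aw^{1-b}e^{wz^2}$. Then \eqref{eq:J2} and \eqref{eq:flux} give
\[
U_z=2z\,h\,J_{\gamma/2-1}(z^2,w),\qquad \Phi_U=z^2h\,J_{\gamma/2}(z^2,w).
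\]
The bracket in \eqref{eq:A2} equals $-h_w/h$, so the second identity in \eqref{eq:J2} yields $\cA U=0$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $V\geq0$ be continuous on $(0,\infty)\times[0,1)$. Assume the following.
\begin{itemize}
\item[(a)] For $0<w<1$, $V$ is regular and $\cA V\leq0$.
\item[(b)] $V(z,w)\geq\mP\big(\Gamma_\alpha\leq R_zz^2(1-w)\big)$ for some $0<\alpha\leq a$. Here $R_z\geq0$ is independent of $\Gamma_\alpha$, does not depend on $w$, and tends to $1$ almost surely as $z\to\infty$.
\item[(c)] Either $V$ is regular up to $w=0$, or $(V(z,w)-V(z,0))/w\to-\infty$ as $w\downarrow0$ for every $z$.
\end{itemize}
Then $V\geq U$.
\end{lemma}

\begin{proof}
The top eigenvalue is at least the corner entry, so
\[
U(z,w)\leq\mP\big(\Gamma_a\leq z^2(1-w)\big)\leq\mP\big(\Gamma_\alpha\leq z^2(1-w)\big).
\]
Thus $U\to0$ as $w\to1$, uniformly for bounded $z$. Let $W=V-U$. Since $\log\Gamma_\alpha$ has a bounded density, (b) gives $W\geq-\mE\min(1,C|\log R_z|)$. This bound is uniform in $w$ and tends to $0$ as $z\to\infty$.

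Suppose $W(z_0,w_0)<0$. For small $\epsilon>0$, the function $W+\epsilon/z$ then attains a negative minimum on $[z_0,\infty)\times[0,1)$. At the minimum point, $W_z\geq\epsilon/z^2>0$.

If $w>0$ at that point, then $W_w=0$ and $W_{ww}\geq0$. So $\cA W>0$ by \eqref{eq:A1}, which contradicts (a) and Lemma \ref{lem:pde}. If $w=0$, the second alternative in (c) is impossible, because $U$ is regular. Under the first alternative $W_w\geq0$, and $\cA W=bW_w+\frac{\gamma z}4W_z>0$ is again a contradiction.
\end{proof}

\subsection{Determining the spiked random dual}

Let $\beta\geq1$ and $n\geq2$, and put $\alpha=\theta n$. Let $T,T'$ be independent Hermite models of size $n$ and index $\beta$, and let $\Gamma_\alpha$ be independent of them. For $0\leq w<1$, define
\begin{equation}\label{eq:dual}
\omega=\sqrt{\frac{w\,\Gamma_\alpha}{1-w}},\qquad
L(w)=\frac12\min_{\sigma\in\mR}\Big[\lmax(T+\omega e^\sigma E)+\lmax(T'+\omega e^{-\sigma}E)\Big].
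\end{equation}
Then $L(0)$ has the law of $L_{n,n}^\beta$.

For a Jacobi matrix $S$, put $r=D_1$ and $G=\sum_{j\geq2}D_j/(x_1-x_j)>0$. First- and second-order perturbation in the corner entry give
\begin{equation}\label{eq:pert}
\frac{\partial x_1}{\partial S_{11}}=r,\qquad\frac{\partial r}{\partial S_{11}}=2rG .
\end{equation}
For $w>0$, write $\omega_1=\omega e^\sigma$, $\omega_2=\omega e^{-\sigma}$, $S=T+\omega_1E$ and $S'=T'+\omega_2E$. Primed quantities refer to $S'$. The $\sigma$-derivative of the bracket in \eqref{eq:dual} is $\omega_1r-\omega_2r'$. By \eqref{eq:pert}, it has a positive derivative and runs from $-\infty$ to $\infty$. The minimizer is therefore unique and smooth in $\omega$, and it is characterized by $\omega_1r=\omega_2r'$.

From now on, all quantities are evaluated at the minimizer. Set
\[
\rho=\omega_1r=\omega_2r',\qquad Y_1=\omega_1-\rho,\qquad Y_2=\omega_2-\rho,\qquad v=1/w .
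\]
The envelope theorem gives $\omega\,\partial_\omega L=\rho\leq\omega$. Hence
\begin{equation}\label{eq:env}
w(1-w)\,\partial_wL(w)=\rho/2 .
\end{equation}

To state the law of these variables, let $H,H'$ be independent Hermite models of size $n-1$ and index $\beta$. With $x'=2z-x$, $K=xI-H-Y_1E$ and $K'=x'I-H'-Y_2E$, define
\begin{equation}\label{eq:M}
M(z,Y_1,Y_2)=\int_\mR e^{-\frac{x^2+x'^2}2}\,\mE\left[{\bf 1}_{K,K'\succ0}\,(\det K\det K')^{\beta-1}
\det\begin{pmatrix}xI-H&\sqrt{Y_1Y_2}\,E\\ \sqrt{Y_1Y_2}\,E&x'I-H'\end{pmatrix}\right]dx .
\end{equation}

\begin{lemma}\label{lem:law}
For $0<w<1$, the vector $(L(w),\rho,Y_1,Y_2)$ has on $\mR\times(0,\infty)^3$ the density
\begin{equation}\label{eq:law}
C\,(v-1)^\alpha\,\rho^{\beta-1}(Y_1Y_2)^{\alpha-\theta-1}\,e^{\,2z\rho+Y_1Y_2-v(\rho+Y_1)(\rho+Y_2)}\,M(z,Y_1,Y_2),
\end{equation}
where $C$ depends only on $n$ and $\beta$.
\end{lemma}

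\begin{proof}
\emph{Step 1: the law of $(S,S')$ given $\omega$.} The condition $\omega_1r=\omega_2r'$ means that $\omega_1=\omega\sqrt{r'/r}$ and $\omega_2=\omega\sqrt{r/r'}$. Since this condition characterizes the minimizer, the map
\[
(S,S')\mapsto(T,T')=\big(S-\omega\sqrt{r'/r}\,E,\ S'-\omega\sqrt{r/r'}\,E\big)
\]
is a smooth bijection of the set of pairs of Jacobi matrices. It changes only the two corner entries. By \eqref{eq:pert}, its Jacobian is
\[
\det\begin{pmatrix}1+\omega_1G&-\omega_1G'\\-\omega_2G&1+\omega_2G'\end{pmatrix}=1+\omega_1G+\omega_2G' .
\]
Relative to the law of two independent Hermite models, $(S,S')$ therefore has the density
\begin{equation}\label{eq:lr}
(1+\omega_1G+\omega_2G')\exp\Big(\omega_1S_{11}+\omega_2S_{11}'-\frac{\omega_1^2+\omega_2^2}2\Big).
\end{equation}

\emph{Step 2: removing the top eigenvalues.} Describe $S$ by $x=x_1$, by $r$, and by the Jacobi matrix $\hat S$ with eigenvalues $x_2,\dots,x_n$ and weights $D_j/(1-r)$. Let $P$ be the law of $H$. In these coordinates, the law of the Hermite model of size $n$ is proportional to
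\[
e^{-x^2/2}\,{\bf 1}_{xI\succ\hat S}\det(xI-\hat S)^\beta\,r^{\theta-1}(1-r)^{\alpha-\theta-1}\,dx\,dr\,P(d\hat S).
\]
Since $Y_1=\omega_1(1-r)$, we have
\[
\omega_1S_{11}=\rho x+Y_1\hat S_{11},\qquad \omega_1G=Y_1\big[(xI-\hat S)^{-1}\big]_{11}.
\]
The measure $e^{Y_1\hat S_{11}}P(d\hat S)$ is $e^{Y_1^2/2}$ times the law of $H+Y_1E$. This shift turns $xI-\hat S$ into $K$. We treat $S'$ in the same way. With $q=(\sqrt{Y_1}e_1,\sqrt{Y_2}e_1)$, the matrix determinant lemma gives
\[
\det K\det K'\,\big(1+Y_1[K^{-1}]_{11}+Y_2[K'^{-1}]_{11}\big)=\det\big((K\oplus K')+qq^T\big).
\]
The matrix on the right is the block matrix in \eqref{eq:M}. Integrating over $H,H'$ and over $x+x'=2z$, we find that given $\omega$, the density of $(L(w),r,r')$ is a constant multiple of
\[
(rr')^{\theta-1}\big((1-r)(1-r')\big)^{\alpha-\theta-1}\exp\Big(2z\rho+\frac{Y_1^2+Y_2^2-\omega_1^2-\omega_2^2}2\Big)M(z,Y_1,Y_2).
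\]
The constant does not depend on $\omega$. As $\omega_1-\omega_2=Y_1-Y_2$, the exponent equals $2z\rho+Y_1Y_2-\omega_1\omega_2$.

\emph{Step 3: averaging over $\omega$.} The variable $\omega^2=\omega_1\omega_2$ has density proportional to $(v-1)^\alpha(\omega^2)^{\alpha-1}e^{-(v-1)\omega^2}$. From $r=\rho/\omega_1$ and $r'=\rho/\omega_2$, one computes
\[
d(\omega^2)\,dr\,dr'=\frac{2\rho}{\omega_1\omega_2}\,d\rho\,dY_1\,dY_2 .
\]
The powers of $\omega_1\omega_2$ add up to $(\alpha-1)-(\alpha-2)-1=0$, and \eqref{eq:law} follows.
\end{proof}

\subsection{Handling the spiked random dual}

The block matrix in \eqref{eq:M} depends on $Y_1,Y_2$ only through their product. This gives the monotonicity that takes the place of Slepian's lemma.

\begin{lemma}\label{lem:lc}
For fixed $z$ and $Y>0$, the function $t\mapsto M(z,Ye^t,Ye^{-t})$ is even, and it is nonincreasing on $[0,\infty)$.
\end{lemma}

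\begin{proof}
Evenness follows by exchanging $(x,H)$ with $(x',H')$.

Regard the integrand of \eqref{eq:M}, including the densities of the matrix entries, as a function of $(t,x,H,H')$. The matrices $K$ and $K'$ are concave in these variables for the semidefinite order. So the set $\{K,K'\succ0\}$ is convex, and $\log\det K$ and $\log\det K'$ are concave on it. Their coefficient $\beta-1$ is nonnegative.

The block matrix does not depend on $t$ and is affine in the other variables. It equals $(K\oplus K')+qq^T$, so it is positive definite on the same set, and its determinant is log-concave there. The off-diagonal entries have densities proportional to $y^{\beta j-1}e^{-y^2}{\bf 1}_{y>0}$ with $j\geq1$. These are log-concave because $\beta\geq1$. The remaining factors are Gaussian.

By Pr\'ekopa's theorem, the integral is log-concave in $t$. An even log-concave function is nonincreasing on $[0,\infty)$.
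\end{proof}

For fixed $(z,w)$, let $\la\phi\ra$ denote the integral of $\phi(\rho,Y_1,Y_2)$ against \eqref{eq:law}. Thus $\la1\ra$ is the density of $L(w)$ at $z$.

The function $M$ is continuous by dominated convergence. The event $K,K'\succ0$ forces $H_{11}+H_{11}'<2z-Y_1-Y_2$. Hence $M\leq C'e^{-c(Y_1+Y_2)^2}$ for some $c>0$, locally uniformly in $z$. For polynomials $\phi$, it follows that $\la\phi\ra$ is finite, is continuous in $(z,w)$, and can be differentiated in $w$ under the integral.

\begin{lemma}\label{lem:super}
Let $V(z,w)=\mP(L(w)\leq z)$. Let $\cA$ be the operator \eqref{eq:A1} with any $\gamma>0$ and $a,b\geq\alpha$. For $z>0$ and $0<w<1$, the function $V$ is regular and
\[
\cA V\leq\frac{\gamma-(2\beta-1)}4\,z\,\la1\ra .
\]
\end{lemma}

\begin{proof}
We have $V_z=\la1\ra$. By \eqref{eq:flux} and \eqref{eq:env}, $\Phi_V=\frac12\la\rho\ra\geq0$. So $V$ is regular. By \eqref{eq:A2}, increasing $a$ or $b$ decreases $\cA V$, and we may take $a=b=\alpha$.

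The bracket in \eqref{eq:A2} is then $\frac{\alpha v}{v-1}+(\alpha-1)v-z^2$. Since $-\partial_w=v^2\partial_v$, formula \eqref{eq:law} gives
\[
-\partial_w\la\rho\ra=\Big\la\rho\Big(\frac{\alpha v^2}{v-1}-v^2\omega_1\omega_2\Big)\Big\ra .
\]
Put $\bar Y=(Y_1+Y_2)/2$, $\delta=(Y_1-Y_2)/2$ and $u=v(\rho+\bar Y)$. Then $v^2\omega_1\omega_2=u^2-v^2\delta^2$, and
\begin{equation}\label{eq:res}
2\cA V=\Big\la\rho(z^2-u^2)+v\rho+v^2\rho\,\delta^2+\frac{\gamma z}2\Big\ra .
\end{equation}

We now integrate by parts three times. Let $\Psi$ be the exponent in \eqref{eq:law}, so that $\partial_\rho\Psi=2(z-u)$. First, $\int_0^\infty\partial_\rho[\rho^\beta(u+z)e^\Psi]\,d\rho=0$ gives
\begin{equation}\label{eq:i1}
\la\rho(z^2-u^2)\ra=-\tfrac12\la\beta(u+z)+v\rho\ra .
\end{equation}
Second, $\rho^{\beta-1}$ is nonnegative and nondecreasing. So $\int_0^\infty\rho^{\beta-1}\partial_\rho e^\Psi\,d\rho\leq0$, which says
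\begin{equation}\label{eq:i2}
\la u\ra\geq z\la1\ra .
\end{equation}
Third, write $Y_1=Ye^t$ and $Y_2=Ye^{-t}$, so that $dY_1dY_2=2Y\,dY\,dt$. For fixed $\rho$ and $Y$, the density depends on $t$ only through $e^{-2v\rho\bar Y}M$. The odd function $\psi(t)=\delta e^{-2v\rho\bar Y}$ is positive for $t>0$ and vanishes at $0$ and $\infty$. Its derivative is $(\bar Y-2v\rho\delta^2)e^{-2v\rho\bar Y}$. By Lemma \ref{lem:lc},
\[
\int_\mR\psi'M\,dt=-2\int_0^\infty\psi\,dM\geq0 .
\]
Therefore
\begin{equation}\label{eq:i3}
\la v^2\rho\,\delta^2\ra\leq\tfrac12\la v\bar Y\ra .
\end{equation}

Inserting \eqref{eq:i1} and \eqref{eq:i3} into \eqref{eq:res} gives
\[
4\cA V\leq\la-\beta(u+z)+u+\gamma z\ra=-(\beta-1)\la u\ra+(\gamma-\beta)z\la1\ra .
\]
The claim now follows from \eqref{eq:i2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} If $n=1$, then $L_{1,1}^\beta$ is centered normal with variance $1/2$. Hence
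\[
L^\beta_{1,1}\st\sqrt{\Gamma_{1/2}}\st\sqrt{\Gamma_{\gamma N/2}}\st s^\gamma_{N,N}.
\]

Let $n\geq2$. We apply Lemma \ref{lem:max} to $V(z,w)=\mP(L(w)\leq z)$, with $a=b=\gamma N/2\geq\alpha$. Condition (a) follows from Lemma \ref{lem:super}.

Let $D_1,D_1'$ now be the weights of the unspiked matrices $T,T'$. Testing \eqref{eq:dual} with their top eigenvectors gives a lower bound, and taking $\sigma=0$ gives an upper bound:
\[
L(0)+\omega\sqrt{D_1D_1'}\leq L(w)\leq L(0)+\omega .
\]
So $V$ is continuous at $w=0$, and (b) holds with $R_z=(1-L(0)/z)_+^2$. The variable $L(0)$ has a positive continuous density and is independent of $(\Gamma_\alpha,D_1,D_1')$. Hence, for some $c(z)>0$,
\[
V(z,0)-V(z,w)\geq\mP(\Gamma_\alpha D_1D_1'\geq1)\,\mP\big(z-\sqrt w<L(0)\leq z\big)\geq c(z)\sqrt w .
\]
This gives (c). We conclude that $V(z,0)\geq U(z,0)$ for all $z>0$. Since $s_{N,N}^\gamma>0$, this is \eqref{eq:up}.

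\emph{Lower bound.} The matrix $(T+T')/\sqrt2$ has independent entries and a standard normal diagonal. Its off-diagonal entries have the form $(\sqrt{\Gamma_{\theta j}}+\sqrt{\Gamma'_{\theta j}})/\sqrt2$ with $j=n-1,\dots,1$. Such an entry has density proportional to
\[
y^{2\beta j-2}e^{-y^2}\int_{-y}^y(1-t^2/y^2)^{\beta j-1}e^{-t^2}\,dt,\qquad y>0 .
\]
The integral increases with $y$, so the entry stochastically dominates $\sqrt{\Gamma_{\beta j-1/2}}$. For $j\geq2$ it therefore dominates $\sqrt{\Gamma_{\beta(j-1)}}$.

We can thus couple the leading $(n-1)\times(n-1)$ block to be entrywise at least a Hermite model of index $2\beta$. By Perron--Frobenius, the top eigenvalue of a Jacobi matrix is nondecreasing in its entries. Hence
\[
\lambda_{n-1}^{2\beta}\st\lmax(T+T')/\sqrt2\leq\sqrt2L(0).\qedhere
\]
\end{proof}

\subsection{Checking tightness}

\begin{corollary}\label{cor:thr}
For every $n\in\mathbb N$, one has $L_{n,n}^\beta\st s_{n,n}^\beta$ if and only if $\beta\geq1$. For $\beta<1$, inequality \eqref{eq:dec} fails for all $m\geq n$.
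\end{corollary}

\begin{proof}
For $\beta\geq1$, take $\gamma=\beta$ and $N=n$ in Theorem \ref{thm:main}.

By \eqref{eq:ens}, the density of $s_{m,n}^\beta$ is at most $Cz^{\beta(m+n-1)-1}e^{-z^2}$. For large $x$, the density of $\lambda_n^\beta$ is at least $cx^{\beta(n-1)}e^{-x^2/2}$. Restricting the convolution to $|x-z|\leq1$, we see that the density of $L_{m,n}^\beta$ is at least $c'z^{\beta(m+n-2)}e^{-z^2}$ for large $z$. This lower bound, divided by the upper bound for $s_{m,n}^\beta$, is of order $z^{1-\beta}$. So for $\beta<1$ the dual has the heavier tail.
\end{proof}

\begin{theorem}\label{thm:edge}
Let $\beta\geq1$ and $\gamma>0$. Let $X_\beta'$ be an independent copy of $X_\beta$, and put $\bar X_\beta=2^{-1/3}(X_\beta+X_\beta')$. Then
\[
\bar X_\beta\st X_\gamma\iff\gamma\leq2\beta-1,
\qquad\qquad
X_\gamma\st\bar X_\beta\iff\gamma\geq2\beta .
\]
\end{theorem}

\begin{proof}
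Take $N=\lceil\beta n/\gamma\rceil$ and apply the map $y\mapsto2^{2/3}(\beta n)^{1/6}(\sqrt2y-2\sqrt{\beta n})$. By \eqref{eq:edge}, the images of $2^{-1/2}\lambda_{n-1}^{2\beta}$, $L_{n,n}^\beta$ and $s_{N,N}^\gamma$ converge in law to $X_{2\beta}$, $\bar X_\beta$ and $X_\gamma$, respectively. Stochastic order is preserved by weak limits. So Theorem \ref{thm:main} and \eqref{eq:ped} show that both conditions are sufficient.

For necessity, apply Laplace's method to $\mE e^{hX_\beta}=h\int_\mR e^{hx}\mP(X_\beta>x)\,dx$. By \eqref{eq:tails}, the peak is at $x=h^2$ and has width of order $\sqrt h$. As $h\to\infty$, we obtain
\[
\mE e^{hX_\gamma}=h^{\frac32(1-\gamma)+o(1)}e^{h^3/3},\qquad
\mE e^{h\bar X_\beta}=h^{3(1-\beta)+o(1)}e^{h^3/3}.
\]
Thus $\bar X_\beta\st X_\gamma$ forces $2(1-\beta)\leq1-\gamma$. Finally,
\[
\mP(\bar X_\beta<-x)\geq\mP(X_\beta<-2^{-2/3}x)^2=e^{-(1+o(1))\frac{x^3}{48\beta}} .
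\]
Comparing with the left tail of $X_\gamma$ in \eqref{eq:tails}, we see that $X_\gamma\st\bar X_\beta$ forces $\gamma\geq2\beta$.
\end{proof}

\begin{remark}
In the normalization of \cite{RRV}, the case $\beta=2$ reads
\[
2\,TW_4\st TW_2+TW_2'\st(9/2)^{1/3}\,TW_3 .
\]
So the optimal upper index for two GUE edges is non-classical. Theorem \ref{thm:edge} can also be iterated. If $\beta\geq1$ and $k$ is a power of two, then independent copies of $X_\beta$ satisfy
\[
X_{k\beta}\st k^{-1/3}\sum_{i=1}^kX_\beta^{(i)}\st X_{k(\beta-1)+1}.
\]
\end{remark}

\section{Non-square scenario}

Lemma \ref{lem:lc} uses the symmetry between the two halves of the dual, which is lost when $m\neq n$. For $\beta\geq2$ another monotonicity is available. By \eqref{eq:J}, when $\theta\geq1$,
\begin{equation}\label{eq:mono}
w\mapsto w^{1-\theta}J_{\theta-1}(x,w)\quad\mbox{and}\quad w\mapsto J_{\theta-1}(x,w)\quad\mbox{are nondecreasing.}
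\end{equation}
This lets us split the spike without optimizing.

\begin{theorem}\label{thm:rect}
Let $\beta\geq2$, let $m\geq n\geq1$ be integers, and put $m_*=m+\big(\frac2\beta-\frac12\big)_+$. Then $L_{m,n}^\beta\st s_{m_*,n}^\beta$. In particular, \eqref{eq:dec} holds for all $m\geq n$ when $\beta\geq4$.
\end{theorem}

\begin{proof}
Let $T,T'$ be Hermite models of sizes $n$ and $m$, with $T$, $T'$ and $\Gamma_{\theta m}$ independent. For $\xi\geq0$ and $\eta>0$, set
\[
\Lambda_1(\xi)=\lmax(T+\xi E),\qquad\Lambda_2(\eta)=\lmax\big(T'+\eta^{-1}\Gamma_{\theta m}E\big).
\]
Let $f_1,f_2$ be their densities in $x$. Put $g_1=-\partial_\xi\mP(\Lambda_1\leq x)\geq0$ and $g_2=\partial_\eta\mP(\Lambda_2\leq x)\geq0$. Let $J$ and $\tilde J$ be the functions \eqref{eq:J} for $T$ and $T'$.

Adding $\xi E$ multiplies the law of $T$ by $e^{\xi T_{11}-\xi^2/2}$. So \eqref{eq:J2}, \eqref{eq:flux} and \eqref{eq:pert} give, with a common constant $c$,
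\begin{align*}
f_1&=\xi^{1-\theta n}e^{\xi x-\xi^2/2}J_{\theta-1}(x,\xi),&
f_2&=c\,\eta^{\theta m}\int_0^\infty e^{(x-\eta)t-t^2/2}\tilde J_{\theta-1}(x,t)\,dt,\\
g_1&=\xi^{-\theta n}e^{\xi x-\xi^2/2}J_\theta(x,\xi),&
g_2&=c\,\eta^{\theta m-1}\int_0^\infty e^{(x-\eta)t-t^2/2}\tilde J_\theta(x,t)\,dt .
\end{align*}
Define
\[
\cD_1^{\kappa}=\partial_\xi+\xi+\frac\kappa\xi-x,\qquad
\cD_2^{\kappa}=-\partial_\eta+\eta+\frac\kappa\eta-x .
\]
On the kernel $e^{(x-\eta)t-t^2/2}$, the operator $\cD_2^0$ acts as $-\partial_t$. Integrating by parts in $t$, and using \eqref{eq:J2} and \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:four}
\cD_1^{\theta n}g_1=\frac\theta\xi f_1,\qquad
\cD_2^{\theta m-1}g_2=\frac\theta\eta f_2,\qquad
\cD_1^{\theta(n-1)}f_1\geq0,\qquad
\cD_2^{\theta m}f_2\geq0 .
\end{equation}

Now put $\xi=zw$, $\eta=z(1-w)$ and
\[
V(z,w)=\mP\big(\Lambda_1(\xi)+\Lambda_2(\eta)\leq2z\big).
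\]
By the expectation in \eqref{eq:J2}, the functions $f_1,g_1$ and their $\xi$-derivatives are continuous and decay rapidly in $x$, locally uniformly in $\xi\geq0$. The functions $f_2,g_2$ are gamma mixtures, so they depend smoothly on $\eta$ in $L^1((1+|x|)dx)$. Hence $V$ is regular up to $w=0$. With $*$ denoting convolution in $x$ evaluated at $2z$,
\[
V_w=-z(g_1*f_2+f_1*g_2),\qquad
zV_z=2z\,f_1*f_2-\xi\,g_1*f_2+\eta\,f_1*g_2 .
\]

Take $\cA$ with $\gamma=\beta$, $a=\theta m_*$ and $b=\theta n$. We have $\partial_w=z(\partial_\xi-\partial_\eta)$ and $-z=\xi+\eta-2z$. Inside a convolution, $2z$ is the sum of the two arguments. Therefore \eqref{eq:A1} gives
\begin{align*}
-\frac{\cA V}{\xi\eta}
&=(\cD_1^{b}g_1)*f_2+g_1*(\cD_2^{a-1+\theta/2}f_2)+(\cD_1^{b-\theta/2}f_1)*g_2+f_1*(\cD_2^{a-1}g_2)-\Big(\frac\theta\xi+\frac\theta\eta\Big)f_1*f_2\\
&=g_1*(\cD_2^{a-1+\theta/2}f_2)+(\cD_1^{b-\theta/2}f_1)*g_2+\frac{\theta(m_*-m)}\eta\,f_1*g_2 .
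\end{align*}
The second line uses the two identities in \eqref{eq:four}. We have $b-\theta/2\geq\theta(n-1)$, and the choice of $m_*$ gives $a-1+\theta/2\geq\theta m$. So the two inequalities in \eqref{eq:four} yield $\cA V\leq0$.

Finally, with $L=\frac12(\lmax(T)+\lmax(T'))$,
\[
2L\leq\Lambda_1+\Lambda_2\leq2L+z+\Gamma_{\theta m}/\eta .
\]
The upper bound gives condition (b) of Lemma \ref{lem:max}, with $\alpha=\theta m$ and $R_z=(1-2L/z)_+$. That lemma and the lower bound give $U(z,0)\leq V(z,0)\leq\mP(L\leq z)$ for all $z>0$.
\end{proof}

\section{Conclusion}

We studied the scalar-coefficient form of the decoupling step of \cite{Sto} for general Dyson index. In the square scenario, it is valid at each size exactly when $\beta\geq1$. In that range, the decoupled edge lies between the rescaled Tracy--Widom laws of indices $2\beta$ and $2\beta-1$, and both indices are optimal. The proof uses a maximum principle and the log-concavity of a block determinant in place of Gaussian comparison.

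The non-square scenario is only partly resolved. For $m\neq n$, inequality \eqref{eq:dec} fails for $\beta<1$, follows from Slepian's lemma for $\beta=1,2$, and is proved here for $\beta\geq4$. For $2<\beta<4$ we obtain it only with $m_*$ in place of $m$ on the right side. For $1<\beta<2$ and finite $m\neq n$ we have no proof.

\begin{thebibliography}{99}

\bibitem{Bas1} J.~Baslingker. Stochastic domination in beta ensembles. arXiv:2304.09236.

\bibitem{Bas2} J.~Baslingker. Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles. arXiv:2610.11239.

\bibitem{BBBK} J.~Baslingker, R.~Basu, S.~Bhattacharjee, and M.~Krishnapur. Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation. arXiv:2405.12215.

\bibitem{BKM} J.~Baslingker, M.~Krishnapur, and M.~Madiman. Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116.

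\bibitem{BV} A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices I. \emph{Probab. Theory Related Fields}, 156, 2013. arXiv:1011.1877.

\bibitem{CY} B.~Collins and Y.~Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

\bibitem{DV} L.~Dumaz and B.~Vir\'ag. The right tail exponent of the Tracy--Widom $\beta$ distribution. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013. arXiv:1102.4818.

\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem{For} P.~J.~Forrester. Probability densities and distributions for spiked and general variance Wishart $\beta$-ensembles. arXiv:1101.2261.

\bibitem{Leh} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.}, 121:453--486, 1999.

\bibitem{Ped} V.~Pedreira. Stochastic comparisons of Tracy--Widom $\beta$ distributions. arXiv:2209.09386.

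\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{RRV} J.~A.~Ram\'irez, B.~Rider, and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.}, 24:919--944, 2011.

\bibitem{Rum} I.~Rumanov. Classical integrability for beta-ensembles and general Fokker--Planck equations. \emph{J. Math. Phys.}, 56, 2015.

\bibitem{Sle} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{Sto0} M.~Stojnic. An RDT based confirmation of Lehner's formula for Kronecker-Gaussian matrices. arXiv:2607.26551.

\bibitem{Sto} M.~Stojnic. Proving Lehner's formulas via RDT -- indefinite and asymmetric scenarios. arXiv:2608.18990.

\end{thebibliography}

\end{document}
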